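# The Cross-Entropy Cost of the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model predicts one of $V$ tokens from a hidden vector of dimension $d\ll V$. Such an output layer cannot represent every language exactly, but the rank argument behind this fact does not say how much cross-entropy is lost. We determine the worst-case loss. For $1\le\rho\le\log V$, the width needed to bring the cross-entropy within a factor $\rho$ of the entropy on every language is $\Theta(\rho V^{1/\rho})$. We also find the tight order for all larger $\rho$. The upper bound is achieved by one fixed output layer. The lower bound holds for output layers trained on the language, with unbounded weights, and the hard language is an explicit copying task. Finally, applying a monotone nonlinearity to the logits reduces the required width by a factor $\Theta(1+(1-1/\rho)\log V)$ for $\rho\le\log V$.

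## 1. Introduction

Most language models end with the same operation. A context is summarized by a vector $h\in\mathbb R^d$, and the next token is drawn from
$$q_h=\operatorname{softmax}(Wh+b),\qquad W\in\mathbb R^{V\times d},\ b\in\mathbb R^V. \tag{1}$$
We call $(W,b)$ a *head* of *width* $d$. Yang et al. (2018) observed that the log-probabilities produced by a head form a matrix of low rank, so no improvement of the earlier layers can make the model exact. This is the *softmax bottleneck*.

Models are trained and compared by cross-entropy, however, and failing to be exact could cost very little. Ganea et al. (2019) therefore asked how close a head can get in cross-entropy, with or without a monotone nonlinearity on its logits. We settle the following minimax form of their question, up to constant factors in the width:

> **How wide must a head be for its cross-entropy to come within a factor $\rho$ of the entropy, whatever the language?**

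We use a multiplicative guarantee because it stays informative for languages of low entropy. Our results also determine the worst additive loss.

**We make three contributions:** (1) a lower bound on the cross-entropy of every head on a copying language (Theorem 3.2); (2) the tight order of the required width for every $V$ and $\rho$, with its consequences for the excess loss (Theorem 3.4, Corollary 3.5); and (3) the tight order of the saving from a monotone nonlinearity (Theorem 4.1).

**Related work.** Following Yang et al. (2018), Kanai et al. (2018) and Ganea et al. (2019) proposed nonlinearities that raise the rank. The latter also expressed the loss of a given head as a maximum-entropy problem (our Lemma A.1). More recently, Basri and Jacobs (2026) studied the exact fitting of the most likely tokens, and Godey and Artzi (2026) the effect of the head on gradients.

The closest results concern the divergence from exponential families. Rauh (2013) showed that every head of width $d$ is at KL divergence at least $\log(V/(d+1))$ from some distribution, and that partitioning the vocabulary achieves $\log\lceil V/(d+1)\rceil$. His hard distribution depends on the head, so the bound does not apply to a head fitted to the data. We extend it to that setting, up to an additive constant, and determine its dependence on the entropy. Montúfar and Rauh (2014) computed average divergences under Dirichlet priors for particular families.

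Several of our tools are borrowed. Predicting the digits of a token independently gives the independence model studied by Ay and Knauf (2006). Hashed and compressed output layers appear in Medini et al. (2019) and Hsu et al. (2009). Our lower bound combines the shrinking argument of Blum and Kalai (1999) with a prior built from half of the data, as in Ambroladze et al. (2006). Section 4 uses the neighborliness of the moment curve (Gale, 1963) and a ghost sample (Vapnik and Chervonenkis, 1971).

## 2. Theoretical Framework

Throughout, $V\ge3$ and logarithms are natural. We write $U$ for the uniform distribution on $[V]=\{1,\dots,V\}$, $e_z$ for the point mass at $z$, and $H$ for Shannon entropy. The notation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

### 2.1. Languages and Entropy

**Definition 2.1 (Language).** A *language* $\mathcal L$ consists of a distribution on a finite set of contexts $c$ and a next-token distribution $P_c$ on $[V]$ for each context. Its *entropy* is $H(\mathcal L)=\mathbb E_c\,H(P_c)$.

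### 2.2. Model and Loss

To isolate the output layer, we let each context choose its hidden vector freely. Lower bounds then hold for any network that computes $h$.

**Definition 2.2 (Best cross-entropy).** For $d\ge1$, set
$$\mathrm{CE}(P;W,b)=\inf_{h\in\mathbb R^d}\sum_zP(z)\log\frac1{q_h(z)},\qquad \mathrm{CE}_d(\mathcal L)=\inf_{W,b}\ \mathbb E_c\,\mathrm{CE}(P_c;W,b).$$

Thus $\mathrm{CE}_d(\mathcal L)$ is the loss after ideal training of all parameters. It lies between $H(\mathcal L)$ and $\log V$.

## 3. Main Results

We begin with one family of languages and then show that it is essentially the hardest. Appendix A contains the proofs.

### 3.1. Influence of $d$ on a Copying Language

*How much information about the context can pass through a head?* We study a language whose next token repeats an earlier one, with a power-law preference for recent positions.

**Definition 3.1 (Copying language).** Fix an integer $k\ge1$ and a real $s\ge2$. Let $N=kV$, $w_j=\min\{1,(k/j)^s\}$ for $1\le j\le2N$, and $w_0=Nw_N$. A context of $\mathcal L_{k,s}$ consists of independent uniform tokens $z_1,\dots,z_{2N}$, numbered from the most recent. Its next-token distribution is $G/A$, where
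$$G=w_0U+\sum_{j=1}^{2N}w_je_{z_j},\qquad A=\sum_{j=0}^{2N}w_j .$$

**Theorem 3.2 (Loss on the copying language).** *For all $d,k\ge1$ and $s\ge2$,*
$$\mathrm{CE}_d(\mathcal L_{k,s})\ \ge\ \log V-4-\frac{3(s-1)(d+2)}k .$$
*Moreover, $H(\mathcal L_{k,2})\le\log k+5$, and $H(\mathcal L_{1,s})\le10\cdot2^{-s/2}$ for $s\ge4$.*

For $s=2$, **no head beats uniform guessing by more than $O(1+d/k)$ nats**, however large the vocabulary and the weights are.

The difficulty is that, without a norm bound, the outputs of a head have no evident small cover. Our proof measures their volume with a penalty built from the context itself. The power law makes half of the context, after rescaling, at least as restrictive on average as all of it.

### 3.2. Influence of $d$ on the Worst-Case Ratio

*Which width suffices for every language, and does training the head reduce it?*

**Definition 3.3 (Required width).** For $\rho\ge1$, let $d_{\rm train}(V,\rho)$ be the least $d\ge1$ such that $\mathrm{CE}_d(\mathcal L)\le\rho H(\mathcal L)$ for every language. Let $d_{\rm fixed}(V,\rho)$ be the least width of a single matrix $W$ such that $\mathrm{CE}(P;W,0)\le\rho H(P)$ for every distribution $P$.

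Clearly $d_{\rm train}\le d_{\rm fixed}$.

**Theorem 3.4 (Width of a softmax head).** *For all $V\ge3$ and $\rho\ge1$,*
$$d_{\rm train}(V,\rho)\ \asymp\ d_{\rm fixed}(V,\rho)\ \asymp\
\begin{cases}\rho\,V^{1/\rho}&\text{if }\rho\le\log V,\\[4pt]
1+\dfrac{\log V}{\log(1+\rho/\log V)}&\text{if }\rho\ge\log V.\end{cases}$$

At $\rho=1$ we recover the classical bottleneck, a width of order $V$. For an integer $\rho\le\log V$, a simple head is optimal up to a constant: **write each token with $\rho$ digits and predict the digits independently**. Rounding a non-integer $\rho$ can cost a power of $V$, so the general case needs a different construction.

The theorem also shows that **training the head saves at most a constant factor** of width in the worst case.

### 3.3. Influence of $d$ on the Excess Loss

*How many nats can a head of a given width lose?*

**Corollary 3.5 (Worst-case loss).**

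- **(all languages)** *For $1\le d<V$,*
$$\log\frac Vd-18\ \le\ \sup_{\mathcal L}\big(\mathrm{CE}_d(\mathcal L)-H(\mathcal L)\big)\ \le\ \log\Big\lceil\frac V{d+1}\Big\rceil .$$
- **(bounded entropy)** *Fix $\omega\in(0,1)$ and let $d=\lceil V^\omega\rceil$. Uniformly over $0\le H_0\le\log V$,*
$$\sup_{H(\mathcal L)\le H_0}\mathrm{CE}_d(\mathcal L)=\min\{H_0/\omega,\ \log V\}+O_\omega(1).$$

The upper bound in the first item is Rauh's. The second item says that, in the worst case, **width $V^\omega$ raises the perplexity to the power $1/\omega$**, until it reaches that of uniform guessing.

## 4. Heads with a Monotone Nonlinearity

A *monotone head* replaces (1) by $q_h(z)\propto\sigma\big((Wh+b)_z\big)$, where the nondecreasing function $\sigma:\mathbb R\to(0,\infty)$ is trained together with $W$ and $b$. This includes the heads of Kanai et al. (2018) and Ganea et al. (2019). Define $d_{\rm mono}$ like $d_{\rm train}$, using monotone heads.

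**Theorem 4.1 (Width of a monotone head).** *For $1\le\rho\le\log V$,*
$$d_{\rm mono}(V,\rho)\ \asymp\ \frac{\rho\,V^{1/\rho}}{1+(1-1/\rho)\log V}.$$

For fixed $\rho>1$, a nonlinearity therefore **saves a factor of order $\log V$, and no more**. The saving is already achieved by $\sigma(t)=1+e^t$.

## 5. Conclusion

We determined, up to absolute constants, the width at which a softmax or monotone head comes within a factor $\rho$ of the entropy on every language. For the softmax, a fixed head is essentially optimal and power-law copying is essentially the hardest task.

These are worst-case statements about expressivity. We have not optimized the constants, and we do not claim that natural text attains the bounds. It remains open to find the sharp constants, and to construct explicit heads of optimal width for all non-integer $\rho$.

## References

- Ambroladze, A., Parrado-Hernández, E., and Shawe-Taylor, J. Tighter PAC-Bayes bounds. *NeurIPS*, 2006.
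- Ay, N. and Knauf, A. Maximizing multi-information. *Kybernetika*, 2006.
- Basri, R. and Jacobs, D. The softmax bottleneck does not limit the probabilities of the most likely tokens. 2026.
- Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- Gale, D. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, 1963.
- Ganea, O.-E., Gelly, S., Bécigneul, G., and Severyn, A. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*, 2019.
- Garnaev, A. and Gluskin, E. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 1984.
- Godey, N. and Artzi, Y. Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145, 2026.
- Hsu, D., Kakade, S., Langford, J., and Zhang, T. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.
- Kanai, S., Fujiwara, Y., Yamanaka, Y., and Adachi, S. Sigsoftmax: reanalysis of the softmax bottleneck. *NeurIPS*, 2018.
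- Medini, T., Huang, Q., Wang, Y., Mohan, V., and Shrivastava, A. Extreme classification in log memory using count-min sketch. *NeurIPS*, 2019.
- Montúfar, G. and Rauh, J. Scaling of model approximation errors and expected entropy distances. *Kybernetika*, 2014.
- Rauh, J. Optimally approximating exponential families. *Kybernetika*, 49(2):199–215, 2013.
- Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

## A. Proofs

We write $x_\pm=\max\{\pm x,0\}$, applied entrywise to vectors, and $\varphi(x)=x\log(1/x)$. The function $\varphi$ is concave, subadditive, increasing on $[0,1/e]$, and at most $\sqrt x$.

### A.1. Technical Lemmas

Call $W$ *$\rho$-good* if $H(Q)\le\rho H(P)$ for all distributions $P,Q$ with $W^\top P=W^\top Q$.

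**Lemma A.1 (Duality; Ganea et al., 2019, Theorem 2).** *We have $\mathrm{CE}(P;W,0)=\max\{H(Q):W^\top Q=W^\top P\}$. In particular, $d_{\rm fixed}(V,\rho)$ is at most the width of any $\rho$-good matrix.*

*Proof.* Since $\log\sum_ze^{x_z}=\max_Q[H(Q)+\langle Q,x\rangle]$, the left side equals $\inf_h\max_Q[H(Q)+\langle Q-P,Wh\rangle]$. The simplex is compact, so the minimax theorem lets us exchange the two operations. ∎

**Lemma A.2 (Digit heads).** *Let $a\ge1$ and $B\ge2$ be integers with $B^a\ge V$. There is an $a$-good matrix of width $aB$, and an $aB^4$-good matrix of width $2a$.*

*Proof.* Give the tokens distinct strings of $a$ digits in base $B$. Let $P_j,Q_j$ be the laws of digit $j$ under $P,Q$. Then $H(Q)\le\sum_jH(Q_j)$ and $H(P_j)\le H(P)$. One-hot encodings of the digits force $Q_j=P_j$, which proves the first claim.

For the second, use each digit and its square as columns, so that $P_j$ and $Q_j$ share their first two moments. Let $x$ be a mode of $P_j$, and put $\varepsilon=1-P_j(x)$ and $\varepsilon'=1-Q_j(x)$. Then
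$$\varepsilon'\le\mathbb E_{Q_j}(X-x)^2=\mathbb E_{P_j}(X-x)^2\le B^2\varepsilon .$$
If $\varepsilon'=0$, then $H(Q_j)=0$. Otherwise, $t\mapsto t\log(eB/t)$ increases on $(0,1]$, so comparison with $t=\min\{1,B^2\varepsilon\}\ge\varepsilon$ gives
$$H(Q_j)\le\varepsilon'\log(eB/\varepsilon')\le B^2\varepsilon\log(eB/\varepsilon).$$
As $H(P_j)\ge\max\{\varepsilon,\varphi(\varepsilon)\}$, this is at most $B^2(2+\log B)H(P_j)\le B^4H(P_j)$. ∎

Below, $U_S$ is the uniform distribution on $S$, and $f(P)$ is the image of $P$ under a map $f$.

**Lemma A.3 (Hashing).** *For all integers $a,m\ge1$, there are maps $f_1,\dots,f_a:[V]\to[m]$ such that every nonempty $S\subseteq[V]$ satisfies*
$$\log m-\frac1a\sum_{j=1}^aH(f_j(U_S))\le F(|S|),\qquad F(r):=3+\log\Big(1+\frac mr\Big)+\frac1a\log\frac Vr .$$

*Proof.* Choose all values $f_j(z)$ independently and uniformly. Fix $S$ of size $r$ and put $D_j=\log m-H(f_j(U_S))$. The law $f_j(U_S)$ is the empirical distribution of $r$ uniform samples. It takes at most $\binom{r+m-1}r\le(e(1+m/r))^r$ values, and by the method of types a value $\pi$ has probability at most $e^{-r(\log m-H(\pi))}$. Hence
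$$\mathbb E\,e^{r\sum_jD_j}\le(e(1+m/r))^{ar}.$$
By Markov's inequality, the event
$$\sum_jD_j>a\log(e(1+m/r))+\log(V/r)+2$$
has probability at most $(r/(e^2V))^r$. There are at most $(eV/r)^r$ sets of size $r$, so the total failure probability is at most $\sum_{r\ge1}e^{-r}<1$. ∎

We also use the following published result.

**Lemma A.4 (Garnaev and Gluskin, 1984).** *There is an absolute constant $\kappa\ge1$ such that, for all $1\le m<V$, some $\Gamma\in\mathbb R^{V\times m}$ satisfies*
$$\|x\|_2\le\frac\kappa2\sqrt{\frac{\log(eV/m)}m}\;\|x\|_1\qquad\text{whenever }\Gamma^\top x=0 .$$

### A.2. Proof of Theorem 3.2

Fix a head. Let $L\subseteq\mathbb R^V$ be the span of the columns of $W$, the bias $b$ and the all-ones vector, and let $n=\dim L\le d+2$. Define the convex function
$$\Psi(x)=A\,\langle U,e^{x_+}-1\rangle .$$
For every $h$, the vector $\ell_h=\log(Vq_h)$ belongs to $L$ and satisfies $\Psi(\ell_h)\le A\langle U,e^{\ell_h}\rangle=A$. The cross-entropy of $q_h$ is $\log V-\langle G,\ell_h\rangle/A$. Since $A\ge k$ and $4\log2<3$, it suffices to prove
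$$\mathbb E\sup_{\ell\in L}\Big[\tfrac14\langle G,\ell\rangle-\Psi(\ell)\Big]\le n(s-1)\log2. \tag{2}$$

**A penalized volume.** For $g\in(0,\infty)^V$, set
$$Z(g)=\int_L\exp\big(-\langle g,x_-\rangle-\Psi(x)\big)\,dx,$$
with Lebesgue measure on $L$. The integral is finite because the exponent is at most a negative multiple of $\|x\|_1$. The function $Z$ is nonincreasing in each coordinate, and $\log Z$ is convex by Hölder's inequality. For $\lambda\ge1$, substituting $x=y/\lambda$ and using $\Psi(y/\lambda)\le\Psi(y)$ gives
$$Z(\lambda g)\ge\lambda^{-n}Z(g). \tag{3}$$

**Comparing the context with its halves.** Split $G$ into the independent parts
$$G_1=\frac{w_0}2U+\sum_{j=1}^Nw_{2j-1}e_{z_{2j-1}},\qquad G_2=\frac{w_0}2U+\sum_{j=1}^Nw_{2j}e_{z_{2j}} .$$
We have $\sum_{j>N}w_j\le w_0$, $w_j\le2^sw_{2j}$ and $2^s\ge4$. Therefore, entrywise,
$$\mathbb E[G\mid z_1,\dots,z_N]\ \le\ 2w_0U+\sum_{j=1}^Nw_je_{z_j}\ \le\ 2^s\Big(\frac{w_0}2U+\sum_{j=1}^Nw_{2j}e_{z_j}\Big).$$
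The vector in parentheses has the law of $G_2$. Replacing $w_{2j}$ by $w_{2j-1}\ge w_{2j}$ gives one with the law of $G_1$. Conditional Jensen, monotonicity of $Z$, and (3) with $\lambda=2^{s-2}$ now yield
$$\mathbb E\log Z(G/4)\ \ge\ \mathbb E\log Z(G_i)-n(s-2)\log2,\qquad i=1,2. \tag{4}$$

**Using each half as a prior for the other.** Fix $x\in L$ and put $\mu=\langle U,e^{x_+}-1\rangle$. For $w\in[0,1]$ and a uniform token $z$, convexity in $w$ gives $\mathbb E\,e^{wx_+(z)}\le1+w\mu\le e^{w\mu}$. Also $\langle U,x_+\rangle\le\mu$. Since $G_i$ has total mass at most $A$, it follows that $\mathbb E\,e^{\langle G_i,x_+\rangle}\le e^{\Psi(x)}$. Define
$$M_1=\frac1{Z(G_2)}\int_L\exp\big(\langle G_1,x_+\rangle-\langle G_2,x_-\rangle-2\Psi(x)\big)\,dx,$$
and define $M_2$ by exchanging the indices. By independence, $\mathbb EM_i\le1$, and hence $\mathbb E\log M_i\le0$.

**Shrinking toward $\ell$.** Fix a context and any $\ell\in L$. Apply the Cauchy–Schwarz inequality, substitute $x=(\ell+y)/2$, and use the convexity of $\Psi$:
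$$\begin{aligned}
\sqrt{M_1M_2Z(G_1)Z(G_2)}&\ge\int_Le^{\frac12\langle G,x\rangle-2\Psi(x)}\,dx\\
&\ge2^{-n}e^{\frac14\langle G,\ell\rangle-\Psi(\ell)}\int_Le^{\frac14\langle G,y\rangle-\Psi(y)}\,dy\\
&\ge2^{-n}e^{\frac14\langle G,\ell\rangle-\Psi(\ell)}\,Z(G/4).
\end{aligned}$$
Consequently,
$$\sup_{\ell\in L}\Big[\tfrac14\langle G,\ell\rangle-\Psi(\ell)\Big]\le n\log2+\frac12\sum_{i=1}^2\Big(\log M_i+\log\frac{Z(G_i)}{Z(G/4)}\Big).$$
Taking expectations and using (4) proves (2).

**Entropy.** View $G$ as a sum of atoms with weights $w_1,\dots,w_{2N}$, together with $V$ atoms of weight $kV^{-s}$. Merging atoms reduces entropy, so
$$H(G/A)\le\log A+\frac1A\Big(\sum_{j=k+1}^{2N}\varphi(w_j)+V\varphi(kV^{-s})\Big).$$

Let $s=2$, so that $k\le A\le3k$. The function $\varphi(x^{-2})$ is unimodal on $[1,\infty)$, with integral $2$ and maximum $1/e$. The sum is therefore at most $2k+1/e$. The last term is at most $2k(\log V)/V\le2k/e$. Hence $H(G/A)\le\log(3k)+2+3/e\le\log k+5$.

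Now let $k=1$ and $s\ge4$. Use $A\ge1$, $\log A\le A-1$, and $x+\varphi(x)\le2\sqrt x$ on $[0,1]$ to get
$$H(G/A)\le2\Big(\sum_{j\ge2}j^{-s/2}+V^{1-s/2}\Big)\le2\cdot2^{-s/2}\Big(\sum_{j\ge2}\frac4{j^2}+2\Big)\le10\cdot2^{-s/2}.\qquad∎$$

### A.3. Proof of Theorem 3.4

**Lower bound.** Let $d=d_{\rm train}(V,\rho)$, and note that $d\ge(d+2)/3$. If $\log V<16$, the claimed orders are bounded and $d\ge1$ suffices. Assume $\log V\ge16$.

If $\rho\le(\log V)/10$, take $k=\lfloor e^{-10}V^{1/\rho}\rfloor\ge1$ and $s=2$. Theorem 3.2 gives
$$\log V-4-3(d+2)/k\le\rho(\log k+5)\le\log V-5\rho .$$
Thus $d+2\ge\rho k/3\ge e^{-10}\rho V^{1/\rho}/6$.

If $\rho\ge(\log V)/10$, take $k=1$ and $s=2\log_2(40\rho/\log V)\ge4$. Then $\rho H(\mathcal L_{1,s})\le(\log V)/4$, and Theorem 3.2 gives
$$d+2\ge\frac{\log V}{6(s-1)} .$$
When $\rho\le\log V$, this suffices because $s=O(1)$ and $\rho V^{1/\rho}\le e^{10}\log V$. When $\rho\ge\log V$, it suffices because $s=O(\log(1+\rho/\log V))$ and $d\ge1$.

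It remains to construct $\rho$-good matrices.

**Upper bound for $\sqrt{\log V}\le\rho\le\log V$.** Use the first part of Lemma A.2 with $a=\lfloor\rho\rfloor$ and $B=\lceil V^{1/a}\rceil$. Since $(1/a-1/\rho)\log V\le2(\log V)/\rho^2\le2$, the width is at most $2e^2\rho V^{1/\rho}$.

**Upper bound for $\rho\ge\log V$.** Let $r=\rho/\log V$. If $r\le2^{16}$, use the matrix just built for $\rho=\log V$. Otherwise, use the second part of Lemma A.2 with $B=\lfloor r^{1/8}\rfloor$ and $a=\lceil\log V/\log B\rceil\le2\log V$. Then $aB^4\le2\sqrt r\log V\le\rho$, and the width $2a$ has the claimed order.

**Upper bound for $1\le\rho\le\sqrt{\log V}$.** Let $m=\lceil e^{7+2\kappa}V^{1/\rho}\rceil$, and let $c$ be a sufficiently large absolute constant. If $V\le e^cm$, the identity matrix is $1$-good and narrow enough. Assume $V>e^cm$, which forces $\rho>1$, and put
$$\delta=\rho-1,\qquad\Lambda=\log(eV/m),\qquad\eta=\kappa\sqrt{\Lambda/m},\qquad p_0=e^{-1-1/\delta}.$$
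We claim that
$$4\rho\log\Lambda\le\Lambda-1,\qquad\eta\le1/e,\qquad\rho\,\varphi(\eta)\le p_0\min\{1,\delta\}. \tag{5}$$
Indeed, $\delta\log m\ge\Lambda-1>c$ and $\log m\ge\sqrt{\log V}\ge\max\{\rho,\sqrt c\}$. So $V$, $m$ and $\Lambda$ are all large when $c$ is.

If $\rho>2$, then $m=O(\sqrt V)$, so $\Lambda-1\ge(\log V)/4$ and $\rho\le2\sqrt{\Lambda-1}$. The last bound also holds if $\rho\le2$, and it gives the first inequality in (5). For the other two, note that $\rho$, $1/\delta$ and $\Lambda$ are at most $1+\log^2m$, while $1/p_0\le em^{1/c}$ and $\varphi(\eta)\le\sqrt\kappa\,(\Lambda/m)^{1/4}$.

Let $a=\lceil4\rho\rceil$. Form $W$ from the one-hot encodings of the maps $f_1,\dots,f_a$ of Lemma A.3 and the columns of $\Gamma$ from Lemma A.4. Its width is $(a+1)m=O(\rho V^{1/\rho})$. We show in two steps that it is $\rho$-good.

*Step 1: disjoint supports.* Let $P',Q'$ be distributions with disjoint supports and $W^\top P'=W^\top Q'$. Lemma A.4, applied to $P'-Q'$, gives $\|P'\|_2,\|Q'\|_2\le\eta$. We prove that
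$$H(Q')\le\rho H(P')-2. \tag{6}$$

Order the tokens by decreasing $Q'$, and let $S_r$ consist of the first $r$. Then $Q'$ is a mixture of the $U_{S_r}$, with a random index $K$. The rank $R$ of a token drawn from this mixture satisfies $R\le K$. We have $H(P')\ge H(f_j(P'))=H(f_j(Q'))$ for every $j$. Concavity of entropy, Lemma A.3 and the monotonicity of $F$ give
$$\log m-H(P')\le\mathbb EF(K)\le\mathbb EF(R)=3+\mathbb E\log(1+m/R)+X/a, \tag{7}$$
where $X=\mathbb E\log(V/R)$.

Put $\Delta=\log V-H(Q')=\mathrm{KL}(Q'\|U)$. The Gibbs variational inequality yields
$$\frac X2\le\Delta+\log\Big(\frac1V\sum_{r=1}^V\sqrt{V/r}\Big)\le\Delta+\log2 .$$
To bound the middle term of (7), use
$$\log(1+m/R)\le\log2+\Big(\log\frac m{\Lambda R}\Big)_++\mathbf 1\{R\le m\}\log\Lambda .$$
By Cauchy–Schwarz, $\Pr(R\le x)\le\eta\sqrt x$. The second summand thus has mean at most $\int_0^\infty\kappa e^{-t/2}dt=2\kappa$. By Markov's inequality, $\Pr(R\le m)\le X/(\Lambda-1)$, so by (5) the third has mean at most $X/(4\rho)$. Substituting into (7),
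$$\log m-H(P')\le3+\log2+2\kappa+\frac X{2\rho}\le5+2\kappa+\frac\Delta\rho .$$
By the choice of $m$, this gives $\rho H(P')\ge\log V+2\rho-\Delta=H(Q')+2\rho$, which proves (6).

*Step 2: arbitrary supports.* Let $P\ne Q$ satisfy $W^\top P=W^\top Q$. The vectors $u=(P-Q)_+$ and $v=(Q-P)_+$ have the same mass $\theta\in(0,1]$. Step 1 applies to $P'=u/\theta$ and $Q'=v/\theta$. Since $\sum_z\varphi(u_z)=\theta H(P')+\varphi(\theta)$, and likewise for $v$, it gives
$$\sum_z\varphi(v_z)\le\rho\sum_z\varphi(u_z)-\delta\varphi(\theta)-2\theta .$$
Where $v_z>0$, subadditivity gives $\varphi(Q_z)\le\varphi(P_z)+\varphi(v_z)$. Where $u_z>0$, concavity gives $\varphi(Q_z)\le\varphi(P_z)+u_z-u_z\log(1/P_z)$. Summing over $z$,
$$H(Q)\le H(P)+\sum_{z:\,u_z>0}t_z-\delta\varphi(\theta)-\theta,\qquad t_z:=\rho\varphi(u_z)-u_z\log\frac1{P_z}. \tag{8}$$

Suppose $P_z\le p_0$. As $\varphi'\ge1/\delta$ on $(0,p_0]$ and $u_z\le P_z$,
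$$t_z=\delta\varphi(u_z)+u_z\log(P_z/u_z)\le\delta\varphi(u_z)+P_z-u_z\le\delta\varphi(P_z).$$
These tokens contribute at most $\delta H(P)$ in total.

At most $1/p_0$ tokens have $P_z>p_0$. Each of them satisfies $u_z\le\theta\eta\le1/e$, so
$$t_z\le\rho\varphi(\theta\eta)=\rho\eta\,\varphi(\theta)+\rho\theta\,\varphi(\eta).$$
By (5) and $\eta\le\varphi(\eta)$, they contribute at most $\delta\varphi(\theta)+\theta$ in total. Hence (8) gives $H(Q)\le\rho H(P)$. ∎

### A.4. Proof of Corollary 3.5

By Theorem 3.2, the language $\mathcal L_{d,2}$ has entropy at most $\log d+5$ and cross-entropy at least $\log V-13$. This gives the first lower bound. For the first upper bound, split $[V]$ into $d+1$ nearly equal blocks. A head of width $d$ can match the block probabilities in the limit while being uniform inside each block. Its excess loss is at most the logarithm of the largest block size.

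For the second item, give $\mathcal L_{d,2}$ the weight $\theta=\min\{1,H_0/(\log d+5)\}$, and put the remaining weight on a context with a deterministic next token. The resulting language has entropy at most $H_0$. Its cross-entropy is at least
$$\theta(\log V-13)\ge\min\{H_0/\omega,\log V\}-O_\omega(1).$$
Conversely, let $C\ge1$ be the upper constant in Theorem 3.4, and set $1/\rho=\omega-\log(2C/\omega)/\log V$. For large $V$ we have $1\le\rho\le2/\omega\le\log V$, so $C\rho V^{1/\rho}\le d$. Thus $\mathrm{CE}_d(\mathcal L)\le\min\{\rho H_0,\log V\}$, with $\rho=1/\omega+O_\omega(1/\log V)$. Bounded $V$ is absorbed by the error term. ∎

### A.5. Proof of Theorem 4.1

Put $m=V^{1/\rho}\ge e$, $\delta=\rho-1$ and $\Lambda=\log(eV/m)=1+\delta\log m$. We must show that $d_{\rm mono}\asymp\rho m/\Lambda$.

**Upper bound.** If $\Lambda<2$, then $V<em$ and the identity matrix with $\sigma=\exp$ suffices. Otherwise let
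$$k=1+\Big\lceil\frac{3\rho m}{\delta\log m}\Big\rceil,$$
so that $3\le k=O(\rho m/\Lambda)$. If $k\ge V$, use the identity again. If $k<V$, use $\sigma(t)=1+e^t$ and the $2k+1$ columns $1,z,\dots,z^{2k}$.

Given $P$, let $S$ contain its $k$ most likely tokens, and let $\tau=1-P(S)$. Let $Q$ equal $P$ on $S$ and $\tau/(V-k)$ elsewhere. Consider the logits $p(z)-M\prod_{z'\in S}(z-z')^2$, where $p$ has degree less than $k$. As $M\to\infty$, the unnormalized weights tend to $1$ outside $S$, while interpolation lets us prescribe any weights greater than $1$ on $S$. Since $P_z\ge\tau/(V-k)$ on $S$, the distribution $Q$ is a limit of outputs of the head.

If $\tau=0$, then $Q=P$ and we are done. Otherwise the cross-entropy is at most $H_S+\tau\log(V/\tau)$, where $H_S=\sum_{z\in S}\varphi(P_z)$. Let $x\le1/4$ be the largest probability outside $S$, and put $y=\tau/x\ge1$ and $t=\log(1/x)\ge\max\{1,\log y\}$. The tokens of ranks $2,\dots,k$ have probabilities in $[x,1/2]$, so $H_S\ge(k-1)xt$. Hence
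$$\rho H(P)\ge H_S+\delta(k-1)xt+\rho\tau t .$$
Dividing by $\tau$ and using $\log(1/\tau)=t-\log y$, it suffices to show that
$$\log(V/y)-\delta t\le\delta(k-1)t/y .$$
The left side is at most $\rho\log(m/y)$, which settles the case $y\ge m$. For $y<m$, the claim follows from the choice of $k$ and
$$\frac{y\log(m/y)}{\max\{1,\log y\}}\le\frac{3m}{\log m}.$$
To check this, note that the left side is at most $2m/(e\log m)$ if $y\ge\sqrt m$. Otherwise it is at most $\sqrt m\log m$, and $\log^2m\le3\sqrt m$.

**Lower bound.** If $m<e^{10}$, then $\Lambda\ge(\log V)/10$, so $\rho m/\Lambda=O(1)$ and there is nothing to prove. Otherwise let $k=\lfloor e^{-10}m\rfloor$ and $\Lambda_k=\log(eV/k)\le12\Lambda$. Let the context consist of $k$ independent uniform tokens, and let $P$ be their empirical distribution, so that $H(P)\le\log k$.

Fix a monotone head of width $d$ and an output $q$ for each context. Put $n=d+2$, $x=n/k$ and $T_i=\{z:Vq(z)>4^i\}$. Then $U(T_i)\le4^{-i}$. By monotonicity, $T_i$ belongs to the family of sets $\{z:\ell_z>0\}$ with $\ell\in L$, where $L$ is as in Section A.2. This family has VC dimension at most $n$. By Sauer's lemma, it has at most $(e(1+r/n))^n$ traces on any $r$ points.

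Fix $i\ge3$ and let $t=2^i$. Generate the context by drawing a $k\times t$ array of independent uniform tokens and selecting one entry per row uniformly. For a set $T$, let $X_T$ count the selected entries in $T$, and let $Y_T$ count all entries in $T$. Given the array, $\mathbb E\,t^{X_T}\le e^{Y_T}$ for each fixed $T$. Summing over traces and applying Jensen's inequality,
$$\mathbb E\,[X_{T_i}\log t-Y_{T_i}]\le n\log\big(e(1+kt/n)\big).$$
The unselected entries are independent of the context, so $\mathbb EY_{T_i}\le\mathbb EX_{T_i}+k2^{-i}$. Using $\log t-1\ge i/3$ and $\log(1+1/x)\le x^{-1/2}$, we obtain
$$\mathbb EP(T_i)\le\frac3i\big(2^{-i}+x+\sqrt x+xi\log2\big)\le2^{-i}+4x+\frac{3\sqrt x}i .$$
Let $\bar q=\min\{q,1/k\}$. Since $\sum_{3\le i\le\Lambda_k}1/i\le\sqrt{\Lambda_k}$ and $2\sqrt{x\Lambda_k}\le1+x\Lambda_k$,
$$\mathbb E\sum_zP_z\log(V\bar q_z)\le\Big(3+\sum_{3\le i\le\Lambda_k}\mathbb EP(T_i)\Big)\log4\le7+8x\Lambda_k .$$
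Every nonzero $P_z$ is at least $1/k$, and $P_z\log(q_z/P_z)\le q_z$. The truncation therefore removes at most
$$\sum_{z:\,q_z>1/k}P_z\log(kq_z)\le1+\sum_zP_z\log(kP_z)=1+\log k-H(P).$$
So the average cross-entropy exceeds the entropy by at least $\log(V/k)-8-8x\Lambda_k$.

A ratio of $\rho$ requires this excess to be at most $\delta\log k$. Then $8+8x\Lambda_k\ge\log V-\rho\log k\ge10\rho$, and so
$$d+2\ \ge\ \frac{\rho k}{4\Lambda_k}\ \ge\ \frac{e^{-10}}{96}\cdot\frac{\rho m}\Lambda .\qquad∎$$
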